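# EF Orientations Beyond Binary Valuations: Heavy Edges and Treewidth in Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fair orientation problem, the agents are the vertices of a multigraph and every edge is a good that must go to one of its endpoints. Envy-free (EF) orientations with binary valuations have been characterized, and Kanellopoulos, Nemery, Pergaminelis, Sotiriou and Vasilakis [17] decide their existence in linear time. We extend this to arbitrary additive valuations with non-negative integer values. Our algorithm runs in time $2^{O(h)}(n+m)$, where $h$ is the total weight of the *heavy* edges, those worth at least $2$ to an endpoint. The dependence on $h$ is optimal under the ETH, and the problem is NP-complete already with a single heavy edge.

We also prove a dichotomy for the parameter treewidth. Symmetric instances whose positive weights come from a fixed finite set are fixed-parameter tractable if the set is a chain under divisibility, and XALP-hard otherwise. Without symmetry, any two positive values give hardness. Hardness with constant weights carries over to EFX orientations. Under standard complexity assumptions, these results give negative answers to the questions of [17] on the number of heavy edges and on treewidth plus maximum weight.

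## 1 Introduction

Envy-freeness asks for a division of goods in which nobody prefers the share of somebody else. For indivisible goods such a division need not exist, and deciding whether it does is NP-hard. One therefore looks for restrictions under which the question can be answered efficiently.

Christodoulou, Fiat, Koutsoupias and Sgouritsa [9] proposed a restriction in which each good interests only two agents. An instance is then a graph or a multigraph, and an allocation that gives every good to an interested agent is an orientation.

On multigraphs, EF orientations are well understood when every value is $0$ or $1$. A short list of graph properties determines whether they exist [17, 19], and it can be checked in linear time [17]. To our knowledge, no polynomial-time algorithm was known for general multigraphs once even one edge has value $2$. In this paper we determine how far the tractability of binary valuations extends, both when few edges are heavy and when the treewidth is small.

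### 1.1 Related Work

**Allocations.** Allocations that are envy-free up to any good (EFX) exist on all simple graphs [9]. Afshinmehr et al. [1] recently extended this to multigraphs with cancelable valuations. Misra and Sethia [20] study EF allocations on simple graphs and solve the binary case in polynomial time.

**Orientations.** Deciding whether an EFX orientation exists is NP-complete [9], even for binary valuations [3]. Structural parameters and multigraphs are considered in [2, 3, 11, 14], and other fairness notions in [21].

For EF orientations, Li, Sun, Suzuki and Xing [19] characterize the binary yes-instances on multigraphs and prove NP-hardness for values in $\{1,2\}$. The work closest to ours is that of Kanellopoulos et al. [17]. They also give a characterization of the binary case (their Theorem 5), and they obtain the following running times.

- Linear time for binary valuations (Theorem 6).
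- Time $2^kn^{O(1)}$ for *simple* graphs with $k$ heavy edges (Theorem 13).
- Time $W^{O(\mathrm{tw})}(n+m)^{O(1)}$ for both EF and EFX, where $\mathrm{tw}$ is the treewidth and $W$ is the largest total value of a set of parallel edges (Theorems 14 and 23).

They ask whether the second result holds for multigraphs, and whether the third can use the maximum weight of a single edge in place of $W$.

**Charity.** Leaving some goods unallocated was proposed by Caragiannis, Gravin and Huang [8]. Minimizing the number of unoriented edges was introduced in [17].

### 1.2 Our Contributions

Our main result (Theorem 2) solves EF Orientation on multigraphs in time $2^{O(h)}(n+m)$, where $h$ is the total weight of the heavy edges. The linear-time theorem of [17] is the case $h=0$. The time stays linear for every fixed $h$ and polynomial for $h=O(\log(n+m))$.

With binary valuations, parallel edges can always be shared almost equally. A heavy edge destroys this property, since it can force unequal shares along arbitrarily long paths. We show that, in a solution that is as balanced as possible, all unequal shares can nevertheless be described with $O(h)$ bits.

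Section 3.2 contains two hardness results. The first shows that the problem is NP-complete with one heavy edge, and that $2^{O(h)}$ cannot be improved to $2^{o(h)}$ under the ETH (Theorem 9). So the first question of [17] has a negative answer unless P = NP. The second shows XALP-hardness for treewidth with constant weights (Theorem 10), and Section 4 transfers it to EFX. So the second question has a negative answer for both problems unless FPT = W[1].

Sections 3.3 and 3.4 identify cases of the EF problem in which the maximum weight can replace $W$ after all. One is symmetric instances whose positive weights form a chain under divisibility. Together with Theorem 10, this classifies every fixed finite set of weights (Corollary 14). The other is instances of small treedepth, symmetric or not. Tables 1 and 2 list the results.

| Problem | Running time | Conditions |
|---|---|---|
| EF | $2^{O(h)}(n+m)$ | $h$: total weight of heavy edges |
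| EF, min-charity | $(w+1)^{O(\mathrm{tw})}(n+m)^{O(1)}$ | Symmetric, weights form a divisibility chain |
| EF, min-charity | $(w+1)^{O(\ell\cdot\mathrm{tw})}(n+m)^{O(1)}$ | Paths have at most $\ell$ vertices |

*Table 1: Algorithms for multigraphs with $n$ vertices, $m$ edges and maximum weight $w$.*

| Problem | Hardness | Conditions |
|---|---|---|
| EF | NP-complete; no $2^{o(h)}(n+m)^{O(1)}$ time under ETH | Symmetric, one heavy edge, multiplicity at most $3$ |
| EF | XALP-hard by treewidth; XNLP-hard by pathwidth | Symmetric weights in $\{2,3\}$, **or** values in $\{1,2\}$, **or** one heavy edge |
| EFX | XALP-hard by treewidth; XNLP-hard by pathwidth | Symmetric weights in $\{0,1,2,3\}$, **or** values in $\{0,1,2\}$ |

*Table 2: Hardness results for multigraphs.*

## 2 Preliminaries

We follow [10] for parameterized complexity, tree decompositions and the Exponential Time Hypothesis (ETH). Treewidth, pathwidth, treedepth and vertex cover number are denoted by $\mathrm{tw}$, $\mathrm{pw}$, $\mathrm{td}$ and $\mathrm{vc}$, and they refer to the underlying simple graph. Hardness for XNLP and XALP is with respect to parameterized logspace reductions, and it implies W[1]-hardness (see [5]). We write $z^+=\max\{z,0\}$.

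### 2.1 Model and Problem Definitions

An instance consists of a loopless multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, and an additive valuation $v_i$ for each $i\in V$. Values are non-negative integers, and $v_i(e)=0$ unless $e$ is incident with $i$. We write $E_{ij}$ for the edges of the *pair* $ij$, and call $|E_{ij}|$ its *multiplicity*. An instance is *symmetric* if the two endpoints of each edge agree on its value.

An *orientation* gives each edge to one of its endpoints, and a *partial orientation* may leave edges out. Let $X_i$ be the set of edges given to $i$. The *revenue* of $i$ is $v_i(X_i)$, and $i$ *sees* the value $v_i(X_j)$ at $j$. A vertex is *satisfied* if its revenue is at least every value it sees. A (partial) orientation is *EF* if all vertices are satisfied. It is *EFX* if $v_i(X_i)\ge v_i(X_j\setminus\{e\})$ for all $i,j$ and all $e\in X_j$.

> **EF Orientation** (respectively **EFX Orientation**). Decide whether a given instance has an EF (respectively EFX) orientation.
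>
> **Min-Charity EF Orientation.** Compute the least number of edges left out by a partial EF orientation.

The *weight* of $e\in E_{ij}$ is $\max\{v_i(e),v_j(e)\}$, and $w$ is the maximum weight. An edge is *heavy* if its weight is at least $2$. It is a *unit edge* if both endpoints value it at $1$. We denote the number of heavy edges by $k$ and their total weight by $h$, so $2k\le h\le kw$.

## 3 EF Orientations

We begin with a gadget that our reductions will use. A *partner of size $s$* for a vertex $u$ is a new vertex whose only edges are $2s$ unit edges to $u$.

**Observation 1.** In an EF orientation, $u$ receives at most $s$ edges from a partner of size $s$. If it receives exactly $s$, neither of the two envies the other.

### 3.1 Parameterization by Total Weight of Heavy Edges

**Theorem 2 (Main theorem).** EF Orientation on multigraphs can be solved deterministically in time $2^{O(h)}(n+m)$. The algorithm returns an EF orientation if there is one.

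We first reduce to dividing the unit edges. We then study the most balanced solutions, guess their unbalanced pairs, and complete the guess by augmenting paths.

#### Residual instances

We try all $2^k$ orientations of the heavy edges. An edge that is neither heavy nor a unit edge is worth $0$ to one endpoint, and giving it to the other endpoint hurts nobody. Only unit edges remain.

Let $p_{ij}$ be the number of unit edges in $E_{ij}$. Let $r_i$ be the value that $i$ has already received, and let $a_{ij}$ be the value for $i$ of the heavy edges given to $j$. Put $\alpha_i=\max_j a_{ij}$. The endpoints of heavy edges are called *terminals*. There are at most $h$ terminals, we have $\sum_i\alpha_i\le h$, and $a_{ij}=0$ unless both $i$ and $j$ are terminals.

In this subsection, $i$ and $j$ are *neighbors* if $p_{ij}\ge1$. Their pair is *thin* if $p_{ij}=1$ and *thick* if $p_{ij}\ge2$.

A *split* $x$ consists of non-negative integers with $x_{ij}+x_{ji}=p_{ij}$, where $x_{ij}$ is the share of $i$. The revenue of $i$ is $R_i=r_i+\sum_jx_{ij}$. We call $i$ satisfied if

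$$R_i\ge d_i\qquad\text{and}\qquad R_i\ge a_{ij}+x_{ji}\ \text{ for all } j\ne i.$$

The numbers $d_i$ are initially $0$, and we maintain $d_i\le r_i+1$. A split is *feasible* if it satisfies every vertex. Initially, feasible splits correspond to the EF extensions of our choices.

**Lemma 3.** In linear time we can reject a residual instance, or reduce it to an equivalent one in which every non-terminal has at least two neighbors.

*Proof.* Let $i$ be a non-terminal. If $i$ has no neighbor, we reject when $r_i<d_i$ and delete $i$ otherwise.

Suppose that $i$ has exactly one neighbor $j$, and let $p=p_{ij}$. Let $y$ be the least share that satisfies $i$. Since $d_i\le r_i+1$, we have $y\le\lceil p/2\rceil$. A larger share can only hurt $j$. We therefore delete $i$, add $p-y$ to $r_j$, and replace $d_j$ by $\max\{d_j,y\}$. The invariant survives because $y\le p-y+1$.

Applying these rules exhaustively with a queue takes linear time. The recorded shares extend any feasible split to the deleted vertices. ∎

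From now on the instance is reduced in this sense.

#### The structure of minimal splits

For a split $x$, put $f_{ij}=x_{ij}-x_{ji}$ and $\mu_{ij}=\min\{x_{ij},x_{ji}\}$, so that $x_{ij}=\mu_{ij}+f_{ij}^+$.

- If $f_{ij}\ge2$, we call $i\to j$ an *arc*.
- If $f_{ij}=1$, we say that $i$ *holds the token* of $ij$. To *flip* the token is to move one edge from $i$ to $j$.

Define $\beta_i=\alpha_i+\max\{1,\max_jf_{ji}\}$. Flipping tokens changes neither the arcs nor the numbers $\beta_i$. Part (a) below is a form of the principle behind the binary case [17, Observation 4].

**Observation 4.**

(a) A non-terminal $i$ that no arc enters is satisfied if it has a neighbor $j$ with $f_{ij}\ge0$.

(b) Any vertex $i$ that holds at least $\beta_i$ tokens is satisfied.

*Proof.* In (a) we have $x_{ij}\ge1$. Hence $R_i\ge d_i$ and $R_i\ge x_{ji}$, and for $l\ne j$ we get $R_i\ge x_{il}+1\ge x_{li}$. In (b) we have $R_i\ge r_i+\mu_{ij}+\beta_i$ for every $j$. This is at least $d_i$ and at least $a_{ij}+\mu_{ij}+f_{ji}^+$. ∎

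A feasible split is *minimal* if it minimizes $\Phi=\sum_{\{i,j\}}|f_{ij}|$. A vertex is *active* if some arc leaves it, and $A$ is the set of active vertices.

**Lemma 5.** In a minimal split, each $i\in A$ can be assigned a vertex $\pi(i)$ and one of the following two types.

- *Root:* $i$ is a terminal, $R_i\le\mu_{i\pi(i)}+\alpha_i+1$, and $|f_{i\pi(i)}|\le\alpha_i+1$.
- *Child of $\pi(i)$:* $\pi(i)\to i$ is an arc, and $R_i=a_{i\pi(i)}+x_{\pi(i)i}$.

The arcs from parents to children form a forest on $A$ with these roots. Moreover,

$$\sum_{i\in A}\Bigl(\sum_{j\ne\pi(i)}\mu_{ij}+\sum_{j\text{ not a child of }i}f_{ij}^+\Bigr)\le2h. \tag{1}$$

*Proof.* Let $i\to j$ be an arc. Moving one edge of this pair from $i$ to $j$ lowers $\Phi$ and hurts no vertex other than $i$. Hence it makes $i$ unsatisfied. The condition involving $d_i$ still holds, because $i$ keeps an edge of the pair. So before the move,

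$$R_i\le a_{ij}+x_{ji}+1,\qquad\text{or}\qquad R_i=a_{il}+x_{li}\ \text{ for some } l\ne j. \tag{2}$$

We declare $i$ a root, with $\pi(i)=l$, if some vertex $l$ satisfies one of these conditions:

- (R1) $i\to l$ is an arc and $R_i\le a_{il}+x_{li}+1$;
- (R2) $|f_{il}|\le1$ and $R_i=a_{il}+x_{li}$.

Under (R1), the bound $R_i\ge x_{il}$ gives $2\le f_{il}\le a_{il}+1$. Under (R2), we have $R_i\ge x_{il}+x_{ij}\ge x_{li}+1$. In both cases $a_{il}\ge1$, so $i$ is a terminal, and the two inequalities required of a root hold.

If $i$ is not a root, the second alternative of (2) holds for some $l$, and $l\to i$ must be an arc. We make $i$ a child of $l$.

Suppose that the parent relation has a cycle. Its vertices are not roots. Move one edge from parent to child along every arc of the cycle. No revenue changes, and a vertex of the cycle sees more only at its child on the cycle, by exactly one. It stays satisfied because (R1) fails. But $\Phi$ has decreased, a contradiction.

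Finally, for $i\in A$,

$$\sum_{j\ne\pi(i)}\mu_{ij}+\sum_jf_{ij}^+\ \le\ R_i-\mu_{i\pi(i)}\ \le\ \begin{cases}\alpha_i+1&\text{if $i$ is a root,}\\ \alpha_i+f_{\pi(i)i}&\text{if $i$ is a child.}\end{cases}$$

When we sum over $A$, the terms of the forest arcs cancel. This gives (1), since there are at most $h$ roots. ∎

Let $B$ consist of the terminals and the heads of arcs. By Lemma 5, $A\subseteq B$. Inequality (1) shows that the active vertices hold at most $2h$ tokens. It also shows that the $f$-values of the arcs outside the forest sum to at most $2h$. An arc entering $B\setminus A$ is outside the forest, so

$$\sum_{u\in B\setminus A}\beta_u\le h+h+2h=4h. \tag{3}$$

The forest can be arbitrarily large, but we show next that most of it consists of bare paths. A vertex is *plain* if it is a non-terminal with exactly two neighbors. An active vertex that is not plain is *special*. Let $\theta_i$ be the number of thick pairs at $i$.

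**Lemma 6.** In a minimal split, the sum of $\theta_i$ over the special vertices is at most $33h$.

*Proof.* **Thin pairs.** We first show that at most $8h$ active non-terminals lie in a thin pair.

Call a token *critical* if its holder is active, or if its holder lies in $B\setminus A$ and would become unsatisfied by losing it. By Observation 4(b), a vertex $u\in B\setminus A$ with a critical token holds at most $\beta_u$ tokens. By (1) and (3), there are thus at most $6h$ critical tokens.

At most $2h$ active vertices hold a token. So consider an active non-terminal $u_0$ with a thin pair $u_0u_1$ whose token is held by $u_1$. We use the following fact.

$(\ast)$ *No feasible split obtained by flipping tokens gives $u_0$ a larger revenue.*

Indeed, such a split would be minimal and have the same arcs with the same shares. By Lemma 5, the new revenue of $u_0$ would equal $x_{lu_0}$ for some arc $l\to u_0$. This is at most the old revenue.

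We now grow a path $u_0,u_1,\dots,u_s$ in which $u_t$ holds the token of $u_{t-1}u_t$ for each $t\ge1$. We maintain that the inner vertices lie outside $B$ and hold no other token.

Consider flipping all tokens of the path. Then $u_0$ gains revenue and stays satisfied. The inner vertices stay satisfied by Observation 4(a). By $(\ast)$, the vertex $u_s$ must become unsatisfied. There are two cases.

- If $u_s\in B$, the last token is critical, and we stop.
- If $u_s\notin B$, Observation 4(a) shows that $f_{u_sl}=-1$ for all neighbors $l\ne u_{s-1}$. In particular, $u_s$ holds only one token. By Lemma 3 there is such a neighbor, and we take it as $u_{s+1}$. It is not an inner vertex, since an inner vertex holds only the token shared with its predecessor. If $u_{s+1}=u_0$, the token of $u_su_{s+1}$ is critical, and we stop. Otherwise the path has grown.

The process ends at a critical token. This token determines $u_0$: walk backwards from it, always using the unique token of the current vertex, until a vertex of $B$ is met. So there are at most $6h$ such vertices $u_0$, which proves the bound $8h$.

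**Thick pairs.** We count the ordered thick pairs $(i,j)$ with $i\in A$ in which $j$ is neither the parent nor a child of $i$.

- At most $h$ of them have $j=\pi(i)$, since $i$ is then a root.
- Of the others, at most $2h$ have $x_{ij}\ge1$, since each contributes $x_{ij}$ to (1).
- At most $h$ have $x_{ij}=0$, since $j\to i$ is then an arc outside the forest.

The forest has at most $|A|$ arcs, so $\sum_{i\in A}(\theta_i-2)\le4h$. Roots have $\theta_i\ge1$, and children have $\theta_i\ge2$. Hence the positive terms of this sum total at most $5h$, and the active vertices with $\theta_i\ge3$ have $\sum\theta_i\le15h$.

A special vertex with $\theta_i\le2$ is a terminal or lies in a thin pair. There are at most $9h$ such vertices, and they contribute at most $18h$. ∎

#### The algorithm

A *candidate* is a set of arcs together with the shares on each of them.

**Lemma 7.** In time $2^{O(h)}(n+m)$ we can list $2^{O(h)}$ candidates, among which is the set of all arcs of each minimal split, with its shares.

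*Proof.* We describe a linear-time decoder that recovers the arcs of a minimal split $x$ from a suitable string of $O(h)$ bits. We run it on all strings of that length. A run is abandoned if it meets inconsistent data or visits a vertex twice.

The decoder reads one bit per terminal to identify the roots. It then traverses the forest from the roots downwards. On visiting $i$, it determines the shares of all thick pairs at $i$. If $i$ is a child, the pair with its parent is already known.

- *If $i$ is special,* the decoder goes through the thick pairs $ij$ in a fixed order and reads a bit saying whether $j=\pi(i)$. If $j\ne\pi(i)$, it reads $\mu_{ij}$ in unary and a bit naming an endpoint with this share. If $i$ is a root and $j=\pi(i)$, it reads $f_{ij}$ in signed unary.
- *If $i$ is plain,* it reads nothing. Here $i$ is a child and $R_i=x_{\pi(i)i}$. So its other neighbor $j$ has $x_{ij}=f_{\pi(i)i}-r_i$.

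Next, for each arc $i\to j$, the decoder must decide whether $j$ is a child of $i$. If $j$ is not plain, it reads the answer as one bit. If $j$ is plain with other neighbor $l$, we claim that $j$ is a child of $i$ exactly when

$$2(f_{ij}-r_j)\ge p_{jl}+2. \tag{4}$$

If $j$ is a child of $i$, then $j\to l$ is an arc and $x_{jl}=f_{ij}-r_j$, which gives (4). Conversely, $j$ is satisfied, so $x_{jl}\ge f_{ij}-r_j$, and (4) makes $j\to l$ an arc. Then $j$ is an active non-terminal whose only entering arc comes from $i$. Hence it is a child of $i$.

Every arc leaves an active vertex, so the decoder finds all arcs. The unary numbers sum to at most $4h$ by Lemma 5. The remaining bits read at special vertices number $O(h)$ by Lemma 6. An arc into a non-plain vertex either lies outside the forest or is the forest arc of a special vertex, so there are $O(h)$ such arcs. The string therefore has length $O(h)$. ∎

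**Lemma 8.** There is a procedure that, given a candidate, runs in time $2^{O(h)}(n+m)$ and either fails or returns a feasible split. It succeeds if the candidate consists of all arcs of a minimal split, with their shares.

*Proof.* Divide the pairs of the candidate as prescribed. In every other pair, give $\lfloor p_{ij}/2\rfloor$ edges to each endpoint. Call the resulting shares $x^0_{ij}$ and the revenues $R^0_i$. It remains to assign the tokens of the odd pairs outside the candidate.

**Thresholds.** We express the condition of each vertex $i$ as a lower bound $q_i$ on the number of its tokens.

Let $i$ be a non-terminal. If it is satisfied with no token, put $q_i=0$. Otherwise it needs a token. Once it has one, it is satisfied exactly when $R_i\ge x^0_{ji}$ for all arcs $j\to i$. So we let $q_i$ be the maximum of $1$ and the numbers $x^0_{ji}-R^0_i$ over these arcs.

Let $i$ be a terminal, and put $M_i=\max_j(a_{ij}+x^0_{ji})$. Then $i$ is satisfied exactly when one of the following holds:

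- $R_i\ge\max\{d_i,M_i+1\}$;
- $R_i\ge\max\{d_i,M_i\}$, and $i$ holds all tokens of pairs that attain $M_i$.

We branch on the alternative for each terminal, giving at most $2^h$ branches. Each branch fixes all thresholds $q_i\ge0$ and forces some tokens. We discard it if the forced tokens conflict or if $\sum_i(q_i-1)^+>6h$.

Suppose that the candidate comes from a minimal split $x$, and take a branch whose alternatives hold in $x$. The thresholds in $A$ sum to at most $2h$, because $x$ meets them. For $i\in B\setminus A$ we have $a_{ij}+x^0_{ji}\le R^0_i+\beta_i$ for all $j$, so $q_i\le\beta_i+1$. Outside $B$ we have $q_i\le1$. By (3), this branch is not discarded.

**Assigning the tokens.** What remains is a degree-constrained orientation problem, which we solve by the classical path-reversal method (see [12]). Remove the forced tokens and lower the thresholds accordingly, but not below $0$. The pairs with an unassigned token form a simple graph.

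Take a spanning tree of each component. Root it at a vertex with $q_i=0$ if there is one. Otherwise root it at an endpoint of a non-tree pair, and give that token to the root. If neither choice exists, the component has too few tokens and the branch fails. Give each non-root vertex the token shared with its parent, and assign the other tokens arbitrarily. Every vertex now has at least $\min\{q_i,1\}$ tokens, so the total shortfall is at most $6h$.

While some vertex $i$ is below its threshold, search from $i$, stepping from $u$ to $u'$ whenever $u'$ holds the token of $uu'$. If we reach a vertex above its threshold, we flip the tokens on the path to it. This lowers the shortfall by one. If we reach no such vertex, the reached vertices hold all tokens incident with them and still have too few in total, so the branch has no solution.

Each branch takes time $O((h+1)(n+m))$. ∎

*Proof of Theorem 2.* For each of the $2^k\le2^h$ orientations of the heavy edges, apply Lemma 3. Then run Lemma 8 on every candidate from Lemma 7. Any split returned is feasible and yields an EF orientation. If an EF orientation exists, some residual instance has a minimal split, and the run on its candidate succeeds. The total time is $2^{O(h)}(n+m)$. ∎

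### 3.2 Hardness Results

On simple graphs, the algorithm of [17] depends exponentially only on the number of heavy edges. Our first reduction shows that on multigraphs their weight matters too.

**Theorem 9.** EF Orientation is NP-complete on symmetric instances of multiplicity at most $3$ in which one edge has weight $O(n)$ and all others are unit edges. Under the ETH, it has no $2^{o(h)}(n+m)^{O(1)}$-time algorithm on these instances.

*Proof.* Membership in NP is clear. We reduce from Independent Set on graphs of maximum degree $3$. This problem is NP-hard [13], and under the ETH it has no $2^{o(N)}$-time algorithm on $N$-vertex graphs [15, 16]. Let $H$ be the graph and $s\le N$ the desired size.

Create a *hub* and join it to a new leaf by an edge of weight $2N+s$. For every $u\in V(H)$, create vertices $u'$ and $u''$. Join $u'$ to the hub by three unit edges and to $u''$ by two unit edges.

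We give $u$ three *slots*, one at $u'$ and two at $u''$. Each edge of $H$ becomes a unit edge that occupies one slot of each of its ends. For each slot left empty, its owner gets a partner of size $1$. By Observation 1, a slot supplies at most one edge to its owner in any EF orientation.

($\Rightarrow$) Let $I$ be an independent set of size $s$. Give the heavy edge to the leaf, and divide the edges to partners equally.

- For $u\in I$, the hub takes its three edges to $u'$, the vertex $u'$ takes both edges to $u''$, and each slot of $u$ supplies its owner. Then $u'$ has revenue $3$ and sees at most $3$. Also $u''$ has revenue $2$ and sees at most $2$.
- For $u\notin I$, the hub takes two of its edges to $u'$, and the pair $u'u''$ is divided equally. Then $u'$ has revenue at least $2$ and sees at most $2$. Also $u''$ has revenue at least $1$ and sees at most $1$.

Since $I$ is independent, no edge is claimed twice. Orient the remaining edges arbitrarily. The hub has revenue $2N+s$, so the orientation is EF.

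($\Leftarrow$) In an EF orientation the leaf has the heavy edge, so the hub has at least $2N+s$ unit edges. Hence the hub takes all three edges to $u'$ for at least $s$ vertices $u$. For such a vertex, $u'$ sees $3$. It must take both edges to $u''$ and an edge from its slot. Then $u''$ sees $2$ and must take an edge from both of its slots. Thus every edge of $H$ at $u$ goes to $u'$ or $u''$, and these vertices $u$ are independent.

The instance has size $O(N)$ and $h\le3N$, which gives the ETH bound. ∎

We turn to treewidth. The hardness results for this parameter in [17] use weights that grow with the instance. With parallel edges, two constant weights suffice.

**Theorem 10.** Fix integers $0<a<b$, and consider any one of the following classes:

1. symmetric instances in which one edge has polynomially bounded weight and all others are unit edges;
2. symmetric instances with weights in $\{a,b\}$, provided that $a$ does not divide $b$;
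3. instances with values in $\{a,b\}$, not necessarily symmetric.

On this class, EF Orientation is XALP-hard parameterized by treewidth and XNLP-hard parameterized by pathwidth. Under the ETH, it has no $(n+m)^{o(\mathrm{pw})}$-time algorithm.

As in [17], we reduce from Target Outdegree Orientation (TOO). The input is a simple graph $H$ with positive edge weights $c(e)$ and vertex targets $t(u)$, all in unary. The question is whether some orientation gives each $u$ weight exactly $t(u)$.

TOO is XNLP-hard for pathwidth [4] and XALP-hard for treewidth [5, 6]. Under the ETH it cannot be solved in time $N^{o(\mathrm{vc})}$ on inputs of size $N$. This last bound is derived from [4, 7] in the proof of [17, Theorem 12].

We may assume that $\sum_ec(e)=\sum_ut(u)=C\ge1$. It is then equivalent to ask that each $u$ receive *at least* $t(u)$.

For an integer $D\ge2C$, we build a multigraph $G_D$ of unit edges with some *marked* vertices.

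- Each $u\in V(H)$ becomes a marked vertex with a partner of size $D-t(u)$.
- Each edge $e$ of weight $c$ becomes a marked *selector* with a partner of size $D-(2c-1)$.
- The selector of $e$ is linked to each endpoint $u$ of $e$ by an *arm*. Put $L=\lceil c/2\rceil$. The arm contains a path $y_0,y_1,\dots,y_L$, where $y_0$ is the selector and consecutive vertices share $c$ edges. It also contains $c$ *connectors*, each joined by single edges to $y_L$ and to $u$.

**Lemma 11.** The TOO instance is a yes-instance if and only if $G_D$ has an EF orientation in which every marked vertex has revenue at least $D$.

*Proof.* ($\Leftarrow$) By Observation 1, the selector of an edge $e$ of weight $c$ takes at least $2c-1$ edges from its arms. So in one arm it takes all $c$ edges. In that arm $y_1$ sees $c$ and must take all its remaining edges. The same follows for $y_2,\dots,y_L$ in turn. Every connector then needs its other edge, so the arm gives nothing to its endpoint in $H$.

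Orient $e$ towards the other endpoint, which gets at most $c$ from its own arm. Each $u\in V(H)$ gets at least $t(u)$ from its arms, by Observation 1. Hence it receives weight at least $t(u)$ in $H$.

($\Rightarrow$) Divide the edges to partners equally. Let $e=uu'$ have weight $c$ and be oriented towards $u$.

In the arm of $u'$, give every edge to its endpoint nearer to the selector. Each of $y_1,\dots,y_L$ has revenue $c$ and sees at most $c$. Each connector has revenue $1$ and sees at most $1$.

In the arm of $u$, let $y_s$ take exactly $s$ of the edges it shares with $y_{s-1}$, for $1\le s\le L$. Each connector takes its edge to $y_L$ and leaves the other to $u$, so it is satisfied. For $1\le s<L$, the revenue of $y_s$ is $s+(c-s-1)=c-1$. It sees $c-s\le c-1$ and $s+1\le L\le c-1$. The vertex $y_L$ has revenue $L$ and sees at most $\max\{c-L,1\}\le L$.

The selector receives $2c-1$ edges from the two arms, and $u$ receives $c$. Thus every marked vertex has revenue $D$, and it sees at most $D$. ∎

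*Proof of Theorem 10.* For each class we add new vertices and edges to $G_D$ with the following two properties.

- In every EF orientation, the new edges give nothing to the marked vertices, and each marked vertex sees exactly the value of $D$ edges of $G_D$ at its new neighbor.
- This forced orientation satisfies all new vertices.

By Lemma 11, the resulting instance is equivalent to the TOO instance.

**Class 1.** Let $D=2C$. We adapt the hub from the proof of [17, Theorem 12]. Join a new hub to each marked vertex by $D$ unit edges. Join the hub to a new leaf by an edge whose weight is the total number of these unit edges. The leaf must take the heavy edge, and then the hub must take all its unit edges.

**Class 2.** Let $D=\max\{2C,b\}$, and give every edge of $G_D$ weight $a$. List the integers between $b$ and $aD$ that are congruent to $0$ or $b$ modulo $a$:

$$b=T_1<T_2<\dots<T_J=aD.$$

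Since $a$ does not divide $b$, consecutive terms differ by less than $a$. Each term is a sum of copies of $a$ and at most one copy of $b$.

For each marked vertex $u$, add a path $z_1,\dots,z_J,z_{J+1}=u$. Join $z_s$ to $z_{s+1}$ by edges with weights in $\{a,b\}$ and total weight $T_s$, using a single edge for $s=1$.

The leaf $z_1$ must take its edge. Suppose that $z_{s-1}$ takes all its edges to $z_s$, where $s\le J$. Then $z_s$ sees $T_{s-1}>T_s-a$, so it cannot give up any edge to $z_{s+1}$. By induction, $u$ receives nothing from the path and sees $aD$. Each $z_s$ is satisfied because the sequence increases.

**Class 3.** By the previous case we may assume that $a$ divides $b$. After scaling, the values are $1$ and an integer $\lambda\ge2$. Let $D=\lambda^J$ be the least power of $\lambda$ that is at least $2C$.

For each marked vertex $u$, again add a path $z_1,\dots,z_J,z_{J+1}=u$. Join $z_s$ to $z_{s+1}$ by $\lambda^{s-1}$ edges, each worth $1$ to $z_s$ and $\lambda$ to $z_{s+1}$. The leaf $z_1$ must take its edge. By induction, each $z_s$ with $2\le s\le J$ sees $\lambda^{s-1}$, and it is satisfied exactly when it takes all its edges to $z_{s+1}$. Thus $u$ sees $\lambda^J=D$.

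**Size and width.** All three constructions have polynomial size and need logarithmic space. The selector of $e=uu'$, its partner and its two arms form a caterpillar once $u$ and $u'$ are removed. This caterpillar has a path decomposition with bags of size $2$. We add it to consecutive copies of a bag of $H$ that contains $u$ and $u'$. The other partners and the pendant paths are inserted in the same way, and the hub goes into every bag.

Treewidth and pathwidth therefore grow by an additive constant. Since $\mathrm{pw}(H)\le\mathrm{vc}(H)$, all three lower bounds transfer from TOO. ∎

In particular, the running time $(n+m)^{O(\mathrm{tw})}$ of [17] is optimal under the ETH even for constant weights.

### 3.3 Parameterization by Treewidth plus Maximum Weight

For symmetric instances, the pendant paths above rely on one weight not dividing another. We now show that this is the only obstacle.

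For a partial orientation, let $g_{ij}=v_i(X_i\cap E_{ij})$, and define the *local envy* $\varepsilon_{ij}=(v_i(X_j)-g_{ij})^+$. The orientation is EF exactly when

$$\varepsilon_{ij}\le\sum_{l\ne j}g_{il}\qquad\text{for all } i\ne j. \tag{5}$$

We call it *$K$-bounded* if all local envies are at most $K$. The next lemma is the revenue-and-demand dynamic program of [17, Theorem 14], applied to truncated values.

**Lemma 12.** For $K\ge1$, the least number of edges left out by a $K$-bounded partial EF orientation can be computed in time $(K+1)^{O(\mathrm{tw})}(n+m+w)^{O(1)}$.

*Proof.* Put $\hat g_{ij}=\min\{g_{ij},K\}$. For a $K$-bounded orientation, (5) is equivalent to $\varepsilon_{ij}\le\sum_{l\ne j}\hat g_{il}$, and hence to

$$\max_j(\varepsilon_{ij}+\hat g_{ij})\le\min\Bigl\{2K,\sum_l\hat g_{il}\Bigr\}\qquad\text{for all } i. \tag{6}$$

For each adjacent pair, compute all attainable tuples $(g_{ij},v_i(X_j),g_{ji},v_j(X_i))$, each with the least number of omitted edges. There are at most $(wm+1)^4$ tuples, and they are found by processing the edges of the pair one at a time. Discard those with a local envy above $K$.

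Compute a tree decomposition of width $O(\mathrm{tw})$ in time $2^{O(\mathrm{tw})}n$ [18]. Make it nice, with an empty root bag and one node introducing each adjacent pair [10]. For each vertex of the bag, a state records both sides of (6), evaluated on the pairs introduced so far. These are integers between $0$ and $2K$. For each state we store the least number of omitted edges, subject to (6) holding at all forgotten vertices. The transitions are as follows.

- A newly introduced vertex starts with both numbers equal to $0$.
- When a pair is introduced, we try each of its tuples and update its endpoints.
- At a join, we take the maximum of the left sides, add the right sides with cap $2K$, and add the costs.
- When a vertex is forgotten, all its pairs have been introduced. We keep the states in which it satisfies (6).

The entry at the root is the answer. ∎

A set of positive integers is a *divisibility chain* if each element divides all larger elements. Examples are $\{1,w\}$ and any set of powers of $2$.

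**Theorem 13.** On symmetric instances whose positive weights form a divisibility chain, Min-Charity EF Orientation can be solved in time $(w+1)^{O(\mathrm{tw})}(n+m)^{O(1)}$.

*Proof.* We may assume $w\ge1$. By Lemma 12, it suffices to turn any partial EF orientation into a $w$-bounded one on the same edges.

Consider a pair with $g_{ij}-g_{ji}>w$, and let $t=g_{ij}+g_{ji}>w$. We redivide its oriented edges so that

$$g'_{ij}\ge w\qquad\text{and}\qquad0\le g'_{ij}-g'_{ji}\le w.$$

If $t\ge2w$, place the edges one by one on the lighter of two piles, and give the heavier pile to $i$.

If $t<2w$, list the edges of positive weight in non-increasing order of weight. The weight of each edge divides both $w$ and the sum of the earlier weights. So the prefix sums cannot jump over $w$. Give $i$ the prefix of weight exactly $w$, and give the rest to $j$.

In both cases $g'_{ji}>g_{ji}$, since the difference has decreased. After treating all such pairs, every ordered pair has $\varepsilon'\le\min\{\varepsilon,w\}$ and $g'\ge\min\{g,w\}$. Hence, for all $i\ne j$,

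$$\varepsilon'_{ij}\le\min\Bigl\{\sum_{l\ne j}g_{il},\,w\Bigr\}\le\sum_{l\ne j}\min\{g_{il},w\}\le\sum_{l\ne j}g'_{il}.$$

So the new orientation is $w$-bounded and EF. ∎

**Corollary 14 (Dichotomy).** Fix a finite set $S$ of positive integers. Consider EF Orientation on multigraphs whose non-zero values lie in $S$, parameterized by treewidth.

- On symmetric instances, it is fixed-parameter tractable if $S$ is a divisibility chain, and XALP-hard otherwise.
- On general instances, it is solvable in linear time if $|S|\le1$, and XALP-hard otherwise.

*Proof.* If $|S|\le1$, scaling gives binary valuations, and [17, Theorem 6] applies. The other cases follow from Theorems 10 and 13. ∎

### 3.4 Parameterization by Treedepth plus Maximum Weight

The constant-weight instances of Theorem 10 contain long paths. Without long paths, we need neither symmetry nor divisibility.

**Theorem 15.** If every path of $G$ has at most $\ell$ vertices, Min-Charity EF Orientation can be solved in time $(w+1)^{O(\ell\cdot\mathrm{tw})}(n+m)^{O(1)}$. In particular, it is fixed-parameter tractable parameterized by $\mathrm{td}+w$ and by $\mathrm{vc}+w$.

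*Proof.* Assume $w\ge1$ and put $\gamma=3w$. We show that some optimal partial EF orientation is $w\gamma^{\ell+1}$-bounded. The running time then follows from Lemma 12. The last claim follows from $\mathrm{tw}<\ell<2^{\mathrm{td}}$ and $\ell\le2\mathrm{vc}+1$.

Take an optimal solution. We may assume that each edge worth $0$ to exactly one endpoint goes to the other. The *size* of a pair is the number of its oriented edges that both endpoints value positively. Then $v_i(X_j)$ is at most $w$ times the size of $ij$.

**Choosing pairs.** Let $Q_0$ be the set of pairs of size at least $\gamma^{\ell+1}$, and let $V_0$ be their endpoints. For $t\ge0$, let $Q_{t+1}$ be the set of adjacent pairs of size at least $\gamma^{\ell-t}$ with an endpoint in $V_t$. Let $V_{t+1}$ be their endpoints outside $V_0\cup\dots\cup V_t$.

A vertex of $V_t$ ends a path on $t+1$ vertices, so $V_t$ is empty for $t\ge\ell$. Hence all pairs in $Q=\bigcup_tQ_t$ have size at least $\gamma$.

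**Redividing them.** For each pair of $Q$ that has a local envy $\varepsilon_{ij}>w$, redivide its oriented edges by round-robin. That is, the two endpoints alternately take their favorite remaining edge, with $j$ starting. Comparing each pick with the next pick of the other endpoint gives $\varepsilon'_{ji}=0$ and $\varepsilon'_{ij}\le w$.

Afterwards every pair of $Q$ has $\varepsilon'\le\min\{\varepsilon,w\}$ in both directions. So a pair of $Q$ of size $\sigma$ gives each endpoint value at least $(\sigma-w)/2\ge w$. Pairs outside $Q$ have size below $\gamma^{\ell+1}$, so the new orientation is $w\gamma^{\ell+1}$-bounded.

**Envy-freeness.** Vertices outside all sets $V_t$ are unaffected. Let $i\in V_t$ and $j\ne i$.

- If $ij\notin Q$, its size is below $\gamma^{\ell-t}$. The vertex $i$ lies in a pair of $Q_t$, so its revenue is at least $(\gamma^{\ell+1-t}-w)/2\ge w\gamma^{\ell-t}$. Hence it does not envy $j$.
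- If $ij\in Q$ and $i$ lies in another pair of $Q$, that pair gives it at least $w\ge\varepsilon'_{ij}$. So (5) holds.
- If $ij$ is the only pair of $Q$ at $i$, the right side of (5) is unchanged and the left side has not grown. ∎

## 4 EFX Orientations

Theorem 2 has no EFX analogue unless P = NP, because EFX Orientation is NP-hard for $h=0$ [3]. Our lower bounds for treewidth do carry over.

We use [17, Theorem 19], a logspace reduction from EF Orientation to EFX Orientation. It adds two vertices, joins them to each other by a unit edge, and joins them to all old vertices by edges of weight $0$. Treewidth and pathwidth grow by at most $2$. Applying it to Theorem 10, with $\{a,b\}=\{2,3\}$ in class 2 and $\{a,b\}=\{1,2\}$ in class 3, gives the following.

**Corollary 16.** Consider EFX Orientation on symmetric multigraph instances with weights in $\{0,1,2,3\}$, or on general multigraph instances with values in $\{0,1,2\}$. In both cases it is XALP-hard parameterized by treewidth and XNLP-hard parameterized by pathwidth. Under the ETH, it has no $(n+m)^{o(\mathrm{pw})}$-time algorithm.

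## 5 Conclusion

EF orientations of multigraphs can be found in linear time whenever the heavy edges have bounded total weight, while one heavy edge of unbounded weight makes the problem NP-complete. For the parameter treewidth and a fixed set of weights, divisibility decides the complexity of the symmetric case.

Several questions remain. Theorem 2 does not cover minimum charity, which is solvable in linear time for $h=0$ [17], and we do not know whether EF Orientation has a kernel of size polynomial in $h$. Theorem 9 uses multiplicity $3$, so the parameter $k$ is still open for multiplicity $2$. Finally, Theorems 13 and 15 are proved only for EF, and it would be interesting to know whether they hold for EFX.
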